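# On the singular values of random matrices with adapted rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\times n$ random matrices, $N\ge n$, in which the law of each row may depend on the earlier rows. Suppose that the conditional laws are isotropic and supported in a ball of radius $O(\sqrt n)$, and that their one-dimensional marginals obey a common, mildly regular tail bound giving more than two moments. We show that the worst-case distance of the sample covariance matrix from the identity is of order $\sqrt{n/N}+(n/N)\Phi^*(n)$, where $\Phi^*$ counts the iterations of a function read off from the tail. When the second term dominates, we find its exact coefficient. Up to an additive constant, $\Phi^*(n)$ is $\log\log n/\log(p/2)$ for $L_p$ marginals with $p>2$, and $\log^*n$ for $\psi_\alpha$ marginals with $\alpha<2$. It is bounded only for subgaussian tails. The extra term does not affect the smallest singular value, and it is absent for conditionally log-concave rows. With more than four moments, we obtain matching bounds for every radius between $\sqrt n$ and $(Nn)^{1/4}$.

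## 1 Introduction

Let $\Gamma$ be the matrix with rows $X_1/\sqrt N,\dots,X_N/\sqrt N$, where the $X_i$ are isotropic random vectors in $\mathbb R^n$. For iid entries with a finite fourth moment, the Bai–Yin theorem [7] places the extreme singular values of $\Gamma$ near $1\pm\sqrt{n/N}$. Later work showed that the order $\sqrt{n/N}$ requires much less than independent entries: a bound on the length of the rows and a bound on their one-dimensional marginals are enough.

**Theorem 1.1** ([1, 2, 15, 19]). *Let $p>4$ and $N\ge2n$. Let $X_1,\dots,X_N$ be iid and isotropic, with $\|X_i\|^2\le K\sqrt{Nn}$ and $\|\langle X_i,t\rangle\|_{L_p}\le\kappa$ for all $t\in S^{n-1}$. With probability at least $1-1/n$,*
$$\Big\|\sum_{i=1}^N(X_iX_i^T-I)\Big\|\le C(p,\kappa,K)\sqrt{Nn}.$$

Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1, 2] proved this estimate for $\psi_1$ marginals, and hence for log-concave measures. Mendelson and Paouris [15] obtained it for $p>8$, and, after progress in [12], Tikhomirov [19] reached $p>4$. It also follows from [19] that $O(n)$ independent rows of length $O(\sqrt n)$ give any fixed accuracy as soon as $p>2$.

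We ask what the same two bounds imply when the sample is produced sequentially and the law of each row is chosen in the light of the earlier ones. The proofs just cited rest on a decoupling argument that goes back to Bourgain [9]. One splits the sample into two interlaced parts and conditions on one of them. For a sequential sample, this conditioning destroys the assumptions on the other part.

Let $(X_i)_{i\le N}$ be adapted to a filtration $(\mathcal F_i)$. Write $\mathbb P_{i-1}$ and $\mathbb E_{i-1}$ for conditioning on $\mathcal F_{i-1}$, and put
$$M=\sum_{i=1}^N\big(X_iX_i^T-\mathbb E_{i-1}X_iX_i^T\big).$$
The sequence is *conditionally isotropic* if $\mathbb E_{i-1}X_i=0$ and $\mathbb E_{i-1}X_iX_i^T=I$, in which case $M/N=\Gamma^T\Gamma-I$.

For conditionally isotropic rows of length $O(\sqrt n)$, the matrix Freedman inequality [16, 20] gives $\|M\|\lesssim\sqrt{Nn\log n}+n\log n$. For conditionally subgaussian rows, a net argument removes the logarithms. The method of [18, 10] is sequential, but it needs tail estimates for projections of every rank. Our aim is to determine what one-dimensional information alone gives.

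The answer is expressed through the ratio between the squared quantiles of a marginal and those of a gaussian variable.

**Definition 1.2.** A *profile* is a nondecreasing function $\Phi:[e,\infty)\to[e,\infty)$ for which $\log\Phi(x)/\log x$ is nonincreasing, with limit $\gamma<1$. An adapted sequence is *$(\Phi,\kappa)$-bounded* if, almost surely,
$$\mathbb P_{i-1}\big(\langle X_i,t\rangle^2>\kappa^2\Phi(x)\log x\big)\le\frac1x\qquad(i\le N,\ t\in S^{n-1},\ x\ge e).\tag{1.1}$$
Set $\bar\gamma=(1+\gamma)/2$ and fix $x_\Phi\ge e$ such that $\Phi(x)\le x^{\bar\gamma}$ for $x\ge x_\Phi$. For $x\ge1$, let $\Phi^*(x)$ be the least number of applications of $\Phi$ that bring $x$ into $[1,x_\Phi]$.

A different choice of $x_\Phi$ changes $\Phi^*$ by $O(1)$. The basic examples are below, where $\log^*x$ is the number of logarithms needed to bring $x$ below $1$.

| Conditional marginals | $\Phi(x)$ | $\gamma$ | $\Phi^*(x)$ as $x\to\infty$ |
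|---|---|---|---|
| $L_p$, $p>2$ | $\max\{e,x^{2/p}\}$ | $2/p$ | $\log\log x/\log(p/2)+O(1)$ |
| $\psi_\alpha$, $0<\alpha<2$ | $\max\{e,(e\log x)^{2/\alpha-1}\}$ | $0$ | $\log^*x+O(1)$ |
| $\psi_2$ | $e$ | $0$ | $O(1)$ |

For rows with $\|X_i\|^2\le R$, the relevant parameter is
$$d=\Phi^*(R)-\Phi^*(R/n).$$

**Theorem 1.3.** *Let $\Phi$ be a profile, let $0<\nu\le1$ satisfy $\gamma(1+\nu)<1$, and let $\kappa,\beta,\varepsilon>0$. There is $C=C(\Phi,\nu,\kappa,\beta,\varepsilon)$ with the following property. Let $N,R\ge n$, let $(X_i)_{i\le N}$ be adapted and $(\Phi,\kappa)$-bounded with $\|X_i\|^2\le R$, and put*
$$\sigma=R+\sqrt{Nn}\,(R/n)^{(1-\nu)/2}.$$
*Then, with probability at least $1-Cn^{-\beta}$,*
$$-C\sigma\le\lambda_{\min}(M)\le\lambda_{\max}(M)\le C\sigma+(1+\varepsilon)Rd.$$

The last term is optimal for every profile, including its coefficient.

**Theorem 1.4.** *For every profile $\Phi$ and $0<\varepsilon<1$ there are $c,C>0$ with the following property. For all $N,R\ge n$ there is a conditionally isotropic, $(\Phi,2)$-bounded adapted sequence with $\|X_i\|^2\le R$ such that, with probability at least $1-Ce^{-c\sqrt n}$,*
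$$\lambda_{\max}(M)\ge(1-\varepsilon)Rd-CR.$$
*For the $L_p$ profile, its marginals also have conditional $L_p$ norms at most an absolute multiple of $\sqrt p$.*

For fixed $K\geq 1$, one has $\sigma\lesssim_K\sqrt{Nn}$ in two cases:

- $R\le Kn$, for every profile;
- $R\le K\sqrt{Nn}$, for every profile with $\gamma<1/2$, by taking $\nu=1$.

The term $\sqrt{Nn}$ is already needed for matrices of independent signs. Hence, in both cases and for $\kappa\ge2$, the worst-case size of $\|M\|$ is of order $\sqrt{Nn}+Rd$. It equals $(1+o(1))Rd$ when $Rd/\sqrt{Nn}\to\infty$. In particular, the sample size has a sharp threshold.

**Corollary 1.5.** *Fix an unbounded profile $\Phi$, $\kappa\ge2$, $K\ge1$ and $0<\tau,\varepsilon<1$. Consider conditionally isotropic, $(\Phi,\kappa)$-bounded adapted sequences with $\|X_i\|^2\le Kn$. Put $N_*=Kn\Phi^*(n)/\tau$ and let $n\to\infty$.*

1. *If $N\ge(1+\varepsilon)N_*$, then $\|\Gamma^T\Gamma-I\|\le\tau$ with probability tending to one, uniformly over these sequences.*
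2. *If $n\le N\le(1-\varepsilon)N_*$, then for some such sequence $\|\Gamma^T\Gamma-I\|>\tau$ with probability tending to one.*

Thus a profile guarantees a linear sample size for adapted rows if and only if it is bounded, that is, subgaussian. Vershynin's early estimate for independent heavy-tailed rows [22] contained a power of $\log\log n$, which later work removed. For adapted rows an iterated logarithm is really present.

Taking $R=\sqrt{Nn}$ shows exactly when Theorem 1.1 extends to adapted rows as $n\to\infty$. For $L_p$ marginals with $p>4$ and a sufficiently large $\kappa$, it does so if and only if $N\ge n^{1+c}$ for some fixed $c>0$. For $\psi_1$ marginals, the condition is that $N/n$ exceeds a fixed iterate of the logarithm of $n$.

For independent rows, log-concavity is needed only through the $\psi_1$ bound and the bound on the length. For adapted rows it gives strictly more.

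**Theorem 1.6.** *Let $N\ge n$, and suppose that the conditional law of each $X_i$ given $\mathcal F_{i-1}$ is isotropic and log-concave. For every $\beta>0$, with probability at least $1-C_\beta n^{-\beta}$, one has $\|M\|\le C_\beta\sqrt{Nn}$.*

Below, $\|\cdot\|$ is the Euclidean or operator norm and $\preceq$ is the semidefinite order. The letters $c,C$ stand for positive constants that are independent of $n,N,R$ and may differ between occurrences. Conditional hypotheses are imposed on regular conditional laws, so they apply to $\mathcal F_{i-1}$-measurable vectors and matrices. We call such objects *predictable*.

## 2 The Proof

We sort the rows into bins as they arrive. An initial bin takes most of them and satisfies the Bai–Yin upper bound. Each later bin contributes about $R$ to the largest eigenvalue. A row is refused by a later bin only if it has a large component in the span of that bin's contents. The number of refusals therefore falls quickly from bin to bin, at a speed governed by $\Phi$.

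The acceptance test uses a smooth upper bound on $\lambda_{\max}$. Fix an integer $k\ge1$ and $r>0$. For a symmetric $n\times n$ matrix $S$, let $U(S)$ be the unique $u>\lambda_{\max}(S)$ with
$$\operatorname{tr}(uI-S)^{-k}=nr^{-k},$$
and set
$$G(S)=(U(S)I-S)^{-1},\qquad\rho(S)=\frac{G(S)^{k+1}}{\operatorname{tr}G(S)^{k+1}}.$$
Then $U(0)=r$ and $U$ is monotone for $\preceq$. It is also convex, because $Q\mapsto\operatorname{tr}Q^{-k}$ is convex on positive definite matrices, which makes the epigraph of $U$ convex.

**Lemma 2.1.** *Let $v\in\mathbb R^n$, $a=\langle\rho(S)v,v\rangle$ and $b=\langle G(S)v,v\rangle$. Then*
$$U(S-vv^T)\le U(S)-a+(2k+2)ab.$$
*If $b<1$, then also*
$$U(S+vv^T)\le U(S)+a(1-b)^{-2k-2}.$$

**Proof.** Assume $v\ne0$. Let $u_t,G_t,a_t,b_t$ be the quantities associated with $S+tvv^T$. They are smooth in $t\in\mathbb R$ by the implicit function theorem. Differentiating the equation that defines $U$, and dropping the subscript, gives
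$$u'=a,\qquad G'=G(vv^T-aI)G.$$
Put $m_j=\langle G^jv,v\rangle$. Since $m_{k+1}\le\|G\|^kb$ and $\operatorname{tr}G^{k+1}\ge\|G\|^{k+1}$, we have $a\|G\|\le b$. Hence $b'=b^2-am_2$ satisfies $0\le b'\le b^2$.

The sequence $(m_j)$ is log-convex, so
$$m_{k+1}'\le\sum_{j=0}^km_{j+1}m_{k+1-j}\le(k+1)b\,m_{k+1}.$$
Also,
$$(\operatorname{tr}G^{k+1})'\ge-(k+1)a\operatorname{tr}G^{k+2}\ge-(k+1)b\operatorname{tr}G^{k+1}.$$
Therefore $(\log a)'\le(2k+2)b$.

For $-1\le t\le0$ we have $b_t\le b_0$, and so $a_t\ge a_0e^{-(2k+2)b_0}\ge a_0(1-(2k+2)b_0)$. For $0\le t\le1$ and $b_0<1$ we have $b_t\le b_0/(1-tb_0)$, and so $a_t\le a_0(1-tb_0)^{-2k-2}$. Integrating $u'=a$ proves both claims. ∎

For the next two lemmas, fix $0<\nu\le1$, $0<\varepsilon\le1/4$, $\beta>0$, an integer $k\ge16/\nu$, and $\delta_*>0$ such that
$$\delta_*^{\nu/4}\le\varepsilon^{2k+3}.\tag{2.1}$$
The constants in these lemmas depend only on these five parameters. Let $(v_i)_{i\le N}$ be adapted, and assume that for some $\theta\ge1$,
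$$\|v_i\|\le1,\qquad\mathbb E_{i-1}|\langle v_i,t\rangle|^{2+2\nu}\le\frac{\theta^2}{Nn^\nu}\quad(t\in S^{n-1}).\tag{2.2}$$
Put $\delta_1=\delta_*\theta^{-k}$ and $\Sigma_i=\mathbb E_{i-1}v_iv_i^T$.

We will use three simple estimates. First, for predictable $H\succeq0$, diagonalization and Minkowski's inequality give
$$\mathbb E_{i-1}\langle Hv_i,v_i\rangle^{1+\nu}\le\frac{\theta^2}{Nn^\nu}(\operatorname{tr}H)^{1+\nu}.\tag{2.3}$$

Second, if $\delta\le\theta^{-k}$ and $\mathbb P_{i-1}(\mathcal E)\le\delta n/N$, then Hölder's inequality and $\theta^2\delta^{\nu/2}\le1$ give
$$\mathbb E_{i-1}v_iv_i^T\mathbf 1_{\mathcal E}\preceq\frac{(\theta^2\delta^\nu)^{1/(1+\nu)}}N I\preceq\frac{\delta^{\nu/4}}NI.\tag{2.4}$$

Third, consider a real martingale with increments at most $1$ and total conditional variance at most $V$. By Freedman's inequality [11], it exceeds $y$ with probability at most $\exp(-\frac y2\log(1+y/V))$. For each $x>0$, the function $\theta\log(1+x/\theta)$ increases with $\theta$. It follows that if $\xi_i\in[0,1]$ are adapted and $\sum_i\mathbb E_{i-1}\xi_i^2\le\theta^2n^{-\nu/2}$, then
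$$\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)\Big|>L\theta\Big)\le2n^{-L\nu/4}\qquad(L\ge1).\tag{2.5}$$

The next lemma constructs the initial bin and also handles the smallest eigenvalue.

**Lemma 2.2.** *There are adapted $\chi_i\in\{0,1\}$ with $\mathbb P_{i-1}(\chi_i=0)\le\delta_1n/N$ such that, with probability at least $1-Cn^{-\beta}$,*
$$\sum_i(\chi_iv_iv_i^T-\Sigma_i)\preceq C\theta I\qquad\text{and}\qquad\sum_i(v_iv_i^T-\Sigma_i)\succeq-C\theta I.$$

**Proof.** Use $U$ with $r=4\theta/\delta_*$. Given a predictable symmetric matrix $Y_{i-1}$, write $G=G(Y_{i-1})$ and set
$$a_i=\langle\rho(Y_{i-1})v_i,v_i\rangle,\quad b_i=\langle Gv_i,v_i\rangle,\quad h_i=a_i\min\{b_i,1\},\quad\chi_i=\mathbf 1_{\{b_i\le1/4\}}.$$
Since $\|v_i\|\le1$, Jensen's inequality gives $b_i^m\le\langle G^mv_i,v_i\rangle$ for every real $m\ge1$. Taking $m=k$ and using (2.3),
$$\mathbb P_{i-1}(\chi_i=0)\le\frac nN\theta^2(4/r)^{k(1+\nu)}\le\frac{\delta_1n}N.$$
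Taking $m=1/\nu$ and using Hölder's inequality and (2.3),
$$\begin{aligned}
\mathbb E_{i-1}h_i&\le\big(\mathbb E_{i-1}a_i^{1+\nu}\big)^{\frac1{1+\nu}}\big(\mathbb E_{i-1}\langle G^{1/\nu}v_i,v_i\rangle^{1+\nu}\big)^{\frac\nu{1+\nu}}\\
&\le\frac{\theta^2}N\Big(\frac1n\operatorname{tr}G^{1/\nu}\Big)^\nu\le\frac{\theta^2}{Nr}\le\frac\theta N.
\end{aligned}$$
Here we used $1/\nu\le k$. Moreover, $0\le h_i\le a_i\le1$ and $\mathbb E_{i-1}a_i^2\le\theta^2/(Nn^\nu)$. By (2.5), with probability at least $1-Cn^{-\beta}$,
$$\Big|\sum_i(a_i-\mathbb E_{i-1}a_i)\Big|+\sum_i(h_i+\mathbb E_{i-1}h_i)\le C\theta.\tag{2.6}$$

Apply Lemma 2.1 to $\sqrt2v_i$, using the monotonicity of $U$ instead when $b_i>1$. This gives
$$\begin{aligned}
\tfrac12\big[U(Y_{i-1}+2\chi_iv_iv_i^T)-U(Y_{i-1})\big]&\le a_i+Ch_i,\\
\tfrac12\big[U(Y_{i-1}-2v_iv_i^T)-U(Y_{i-1})\big]&\le-a_i+Ch_i.
\end{aligned}$$

Now let $Y_0=0$ and $Y_i=Y_{i-1}+\chi_iv_iv_i^T-\Sigma_i$. By convexity,
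$$\begin{aligned}
U(Y_i)&\le\tfrac12U(Y_{i-1}+2\chi_iv_iv_i^T)+\tfrac12\mathbb E_{i-1}U(Y_{i-1}-2v_iv_i^T)\\
&\le U(Y_{i-1})+(a_i-\mathbb E_{i-1}a_i)+C(h_i+\mathbb E_{i-1}h_i).
\end{aligned}$$
Thus (2.6) gives $\lambda_{\max}(Y_N)\le r+C\theta$, which is the first claim.

For the second claim, start again with $Y_i=Y_{i-1}-v_iv_i^T+\mathbb E_{i-1}\chi_iv_iv_i^T$, where $a_i,b_i,h_i,\chi_i$ are now computed from this process. The same calculation applies, with the sign of $a_i-\mathbb E_{i-1}a_i$ reversed. Hence $Y_N\preceq C\theta I$ with the required probability. By (2.4),
$$\sum_i(\Sigma_i-v_iv_i^T)=Y_N+\sum_i\mathbb E_{i-1}(1-\chi_i)v_iv_i^T\preceq Y_N+I.\qquad∎$$

To describe the later bins, let $\mathcal H(\delta)$ be the set of matrices $H\succeq0$ with $\operatorname{rank}H\le2\delta n$ and $\operatorname{tr}H^k\le n$. Each of them satisfies
$$\operatorname{tr}H\le2n\delta^{1-1/k},\qquad\|H\|\le n^{1/k}.\tag{2.7}$$
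Let $\pi(\delta)$ be the least number such that, for every $i$ and every predictable $H\in\mathcal H(\delta)$,
$$\mathbb P_{i-1}\big(\langle Hv_i,v_i\rangle>\varepsilon\big)\le\pi(\delta)\frac nN\quad\text{almost surely}.$$
Define the deterministic sequence $\delta_{j+1}=\pi(\delta_j)$, and let $J\ge0$ be the least integer with $\delta_{J+1}\le n^{-1/2}$.

**Lemma 2.3.** *If $J\le n^{\nu/2}$, then with probability at least $1-Cn^{-\beta}$,*
$$\lambda_{\max}\Big(\sum_i(v_iv_i^T-\Sigma_i)\Big)\le C\theta+(1+5\varepsilon)J.$$

**Proof.** Place $v_i$ in bin $0$ if $\chi_i=1$, with $\chi_i$ as in the statement of Lemma 2.2. Otherwise offer it to bins $1,\dots,J$ in turn, and place it in the first one that accepts it. If none does, place it in bin $J+1$.

For bins $1,\dots,J$, use $U$ with $r=(1-2\varepsilon)^{-1}$. Let $S_i^j$ be the sum of $vv^T$ over the contents of bin $j$ at time $i$. That bin accepts $v_i$ when
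$$\langle G(S_{i-1}^j)v_i,v_i\rangle\le1-\varepsilon.$$

*The sizes of the bins.* Let $T$ be the first time at which some bin $j\in\{1,\dots,J\}$ holds more than $2\delta_jn$ vectors, with $T=\infty$ if this never happens. The event $\{i\le T\}$ belongs to $\mathcal F_{i-1}$.

On this event, fix $1\le j\le J$, let $P$ be the orthogonal projection onto the range of $S_{i-1}^j$, and put $H=G(S_{i-1}^j)P$. Then $H\in\mathcal H(\delta_j)$. On the kernel of $S_{i-1}^j$, the matrix $G(S_{i-1}^j)$ acts as the scalar $1/U(S_{i-1}^j)\le1-2\varepsilon$. So bin $j$ can refuse $v_i$ only if $\langle Hv_i,v_i\rangle>\varepsilon$. Together with Lemma 2.2, this shows that on $\{i\le T\}$,
$$\mathbb P_{i-1}(v_i\text{ reaches bin }j)\le\delta_jn/N\qquad(1\le j\le J+1).\tag{2.8}$$
The number of vectors that reach bin $j$ by time $T$ is therefore stochastically dominated by a binomial variable of mean at most $\delta_jn$. For $j\le J$ we have $\delta_jn>\sqrt n$, so Chernoff's bound gives
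$$\mathbb P(T\le N)\le Je^{-\sqrt n/3}.$$

*The norms of bins $1,\dots,J$.* Put
$$\xi_i=\varepsilon^{2k+2}\,\mathbf 1_{\{i\le T\}}\sum_{j=1}^J\big(U(S_i^j)-U(S_{i-1}^j)\big).$$
At most one bin changes at time $i$. By Lemma 2.1 and the acceptance rule,
$$0\le\xi_i\le(1-\chi_i)\max_{1\le j\le J}\langle\rho(S_{i-1}^j)v_i,v_i\rangle\le1,$$
where an empty maximum is $0$. From (2.4) and (2.3),
$$\sum_i\mathbb E_{i-1}\xi_i\le J\delta_*^{\nu/4},\qquad\sum_i\mathbb E_{i-1}\xi_i^2\le J\theta^2n^{-\nu}\le\theta^2n^{-\nu/2}.$$
By (2.1) and (2.5), with probability at least $1-Cn^{-\beta}$ we have $T=\infty$ and
$$\sum_{j=1}^J\|S_N^j\|\le\frac J{1-2\varepsilon}+\varepsilon J+C\theta\le(1+5\varepsilon)J+C\theta.$$

*The last bin.* Let $Z_i=v_iv_i^T$ if $i\le T$ and $v_i$ reaches bin $J+1$, and let $Z_i=0$ otherwise. We have $\delta_{J+1}\le\min\{\delta_1,n^{-1/2}\}$, so (2.4) and (2.8) give $\mathbb E_{i-1}Z_i\preceq n^{-\nu/8}N^{-1}I$. With $e^\lambda=n^{\nu/8}$,
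$$\mathbb E_{i-1}e^{\lambda Z_i}\preceq I+e^\lambda\mathbb E_{i-1}Z_i\preceq(1+1/N)I.$$
Iterating the Golden–Thompson inequality, as in [4], gives $\mathbb E\operatorname{tr}\exp(\lambda\sum_iZ_i)\le en$. Hence
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>L\Big)\le en^{1-L\nu/8}.$$
Take $L=8(\beta+1)/\nu$, and add the bounds for all the bins, using Lemma 2.2 for bin $0$. ∎

It remains to estimate $J$. The following lemma passes from linear to quadratic forms. Its point is that the factor $\log x$ in (1.1) does not multiply the trace.

**Lemma 2.4.** *Let the law of $X$ satisfy the tail bound in (1.1). For $H\succeq0$ and $x\ge e$,*
$$\mathbb P\Big(\langle HX,X\rangle>k\kappa^2\Phi(x)\big(2\operatorname{tr}H+4\|H\|\log x\big)\Big)\le Cx^{-1+1/k},$$
*where $C$ is an absolute constant.*

**Proof.** Let $g$ be an independent standard gaussian vector, and put $W=2\operatorname{tr}H+4\|H\|\log x$. We may assume $H\neq0$. For $\lambda=1/(4\|H\|)$ we have $\mathbb Ee^{\lambda\langle Hg,g\rangle}\le e^{2\lambda\operatorname{tr}H}$, so $\mathbb P(\|H^{1/2}g\|^2>W)\le1/x$. Conditioning on $g$, the event
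$$\mathcal E=\big\{\langle X,H^{1/2}g\rangle^2>\kappa^2\Phi(x)W\log x\big\}$$
has probability at most $2/x$.

Given $X$, the variable $\langle X,H^{1/2}g\rangle$ is gaussian with variance $\langle HX,X\rangle$. Whenever $\langle HX,X\rangle>k\kappa^2\Phi(x)W$,
$$\mathbb P(\mathcal E\mid X)\ge\mathbb P\big(g_1^2>k^{-1}\log x\big)\ge cx^{-1/k}.$$
Comparing the two estimates proves the lemma. ∎

We also need to know that small losses in exponents barely change the number of iterations. Put $c_0=\log(1/\bar\gamma)$. The function $\Phi^*$ is nondecreasing, and Definition 1.2 gives, for $\lambda\ge1$,
$$\Phi(x^\lambda)\le\Phi(x)^\lambda,\qquad\Phi^*(x^\lambda)\le\Phi^*(x)+1+c_0^{-1}\log\lambda.\tag{2.9}$$
Since $Kx\le\max\{K,x\}^2$, multiplying $x$ by a constant changes $\Phi^*(x)$ by $O(1)$.

**Lemma 2.5.** *Let $0<\eta\le c_0/8$.*

1. *If $x_1,\dots,x_{L+1}>x_\Phi$ and $\Phi(x_{j+1})\ge x_j^{1-\eta}$ for $j\le L$, then*
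$$(1-4\eta/c_0)L\le\Phi^*(x_{L+1})-\Phi^*(x_1)+1.$$
2. *If $x_\Phi<w\le z$, there are $w\le x_1<\dots<x_{L+1}=z$ with $\Phi(x_{j+1})=x_j^{1+\eta}$ for $j\le L$ and*
$$L\ge(1-\eta/c_0)\big(\Phi^*(z)-\Phi^*(w)\big)-2.$$

**Proof.** In the coordinate $y=\log\log x$, the map $\Phi$ becomes a nondecreasing $1$-Lipschitz map $F$ of $[0,\infty)$ into itself. For $x\ge x_\Phi$ it satisfies $F(y)\le y-c_0$. Note also that $\Phi$ maps $[e,x_\Phi]$ into itself. Write $F^l$ for the iterates of $F$.

In the first part, $F(y_{j+1})\ge y_j-2\eta$, and hence $y_{j+1}\ge y_j+c_0/2$. By monotonicity and the Lipschitz property, $F^l(y_{L+1})\ge y_{L+1-l}-2l\eta$ for $l\le L$. With $m=\lceil4L\eta/c_0\rceil\le L$,
$$F^{L-m}(y_{L+1})\ge y_{m+1}-2L\eta\ge y_1.$$
Thus $\Phi^*(x_{L+1})\ge L-m+\Phi^*(x_1)$, as required.

In the second part, put $D=\Phi^*(z)-\Phi^*(w)$, $m=\lceil D\eta/c_0\rceil$ and $L=\max\{0,D-1-m\}$. We may assume $L\ge1$. Let $y_z,y_w$ be the coordinates of $z,w$. Then $F^{D-1}(y_z)>y_w$, so $F^l(y_z)\ge y_w+mc_0\ge y_w+D\eta$ for $l\le L$.

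Define $t_0=y_z$ and $t_{l+1}=F(t_l)-\log(1+\eta)$. By induction, $t_l\ge F^l(y_z)-l\eta\ge y_w$ for $l\le L$. Reverse this sequence and return to the coordinate $x$. ∎

**Proof of Theorem 1.3.** We may assume that $\varepsilon\le1/4$ and that $n$ exceeds any prescribed constant. Choose $\nu'>\nu$ with $\gamma(1+\nu')<1$. Since $\Phi(x)\log x=x^{\gamma+o(1)}$, integrating (1.1) bounds the conditional moments of $|\langle X_i,t\rangle|$ of orders $2+2\nu$ and $2+2\nu'$ by a constant $C_1\ge1$. Set
$$v_i=\frac{X_i}{\sqrt R},\qquad A=\frac Nn,\qquad B=\frac Rn,\qquad\theta^2=1+C_1AB^{-1-\nu}.$$
Then (2.2) holds and $R\theta\le C\sigma$.

Choose $k\ge16/\nu$ with $6/k\le\varepsilon c_0/8$. The number $\delta_*<1/x_\Phi$ is chosen last, small enough for (2.1) and for the estimates below. The constants $C$ in those estimates do not depend on it.

*Step 1: a bound from moments.* For $\delta\le\delta_1$, Markov's and Minkowski's inequalities and (2.7) give
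$$\pi(\delta)\le CA\big(\delta^{1-1/k}/B\big)^{1+\nu'}\le C\theta^2B^{\nu-\nu'}\delta^{1+\nu-2/k}.$$
Here $\theta^2\le\delta^{-2/k}$ and $4/k\le\nu/4$. For small $\delta_*$ it follows that
$$\pi(\delta)\le B^{\nu-\nu'}\delta^{1+\nu/2}.\tag{2.10}$$
In particular $J\le C\log\log n$, so Lemma 2.3 applies.

Write $x_j=1/\delta_j$ for $j\le J$. These numbers increase and are smaller than $\sqrt n$. We have $x_1\ge\theta^k$ and $\max\{A,B\}\le(\theta B)^2$. Hence, by (2.10), there is a constant $j_0$ such that
$$x_j\ge\max\{A,B\}^k\qquad(j_0\le j\le J).\tag{2.11}$$

*Step 2: a bound from the profile.* We claim that
$$\Phi(x_{j+1})\ge x_j^{1-6/k}\qquad(j_0\le j<J).\tag{2.12}$$
Suppose that this fails for some $j$, and put $x=x_{j+1}^{1+4/k}\le n$. By (2.9), $\Phi(x)\le x_j^{1-2/k}$. For $H\in\mathcal H(\delta_j)$, (2.7) gives
$$\operatorname{tr}H\le2nx_j^{-1+1/k},\qquad\|H\|\log x\le n^{1/k}\log n\le C\sqrt n\le Cn/x_j.$$
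The threshold in Lemma 2.4 is therefore at most $Cnx_j^{-1/k}\le C\delta_*^{1/k}n\le\varepsilon R$. Apply that lemma to the conditional law of $X_i$. Since $A\le x_{j+1}^{1/k}$,
$$\frac1{x_{j+1}}=\pi(\delta_j)\le CAx^{-1+1/k}\le Cx_{j+1}^{-1-1/k}\le\frac{C\delta_*^{1/k}}{x_{j+1}}.$$
This is impossible for small $\delta_*$, which proves (2.12).

*Step 3: counting the bins.* If $J>j_0$, apply the first part of Lemma 2.5 to $x_{j_0},\dots,x_J$ with $\eta=6/k$. Since $x_{j_0}\ge R/n$ and $x_J\le R$,
$$(1-\varepsilon/2)(J-j_0)\le d+1.$$
In all cases, $J\le(1+\varepsilon)(d+1)+j_0$. Multiply the conclusions of Lemmas 2.2 and 2.3 by $R$. Running the argument with $\varepsilon/8$ in place of $\varepsilon$ gives the theorem. ∎

**Proof of Theorem 1.6.** Paouris' inequality [17], in the form proved in [3], states that for a log-concave vector $Y$ and $q\ge1$,
$$(\mathbb E\|Y\|^q)^{1/q}\le C\Big(\mathbb E\|Y\|+\sup_{t\in S^{n-1}}\|\langle Y,t\rangle\|_{L_q}\Big).$$
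The marginals of an isotropic log-concave vector $X$ have $L_q$ norms at most $Cq$. Taking $Y=H^{1/2}X$ gives an absolute constant $C_2\ge1$ such that
$$\mathbb P\big(\langle HX,X\rangle>C_2(\operatorname{tr}H+q^2\|H\|)\big)\le e^{-q}.\tag{2.13}$$

Put $q=(Nn)^{1/4}$ and $R=2C_2\sqrt{Nn}$, and replace $X_i$ by $X_i\mathbf 1_{\{\|X_i\|^2\le R\}}$. By (2.13) with $H=I$, some row changes with probability at most $Ne^{-q}\le C_\beta n^{-\beta}$. By the Cauchy–Schwarz inequality, the sum of the conditional covariances changes by at most $CNe^{-q/2}\le C$ in norm.

The truncated rows have the $\psi_1$ profile. Follow Step 1 of the preceding proof with $\nu=1$ and $\varepsilon=1/4$, so that $R\theta\le C\sqrt{Nn}$. If $J\ge j_0$, then $A\le n$ by (2.11). For $H\in\mathcal H(\delta_{j_0})$, small $\delta_*$ and large $n$, (2.7) gives
$$C_2(\operatorname{tr}H+\sqrt n\|H\|)\le\varepsilon R.$$
So (2.13) with $q=n^{1/4}$ yields $\pi(\delta_{j_0})\le ne^{-n^{1/4}}\le n^{-1/2}$. Thus $J\le j_0$ in all cases, and Lemmas 2.2 and 2.3 finish the proof. ∎

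We turn to optimality. The construction repeatedly places a few long rows in a subspace on which the sample covariance is already large.

**Lemma 2.6.** *Let $x\ge x_\Phi$ and $R\ge n$, and let $V\subset\mathbb R^n$ be a subspace of dimension $m$ with $R/m\le\Phi(x)$. There is a symmetric isotropic law $\mu(V,x)$, supported in the ball of radius $\sqrt R$ and satisfying the tail bound in (1.1) with $\kappa=2$, which is a mixture giving weight $1/(2x)$ to the uniform measure on the sphere of radius $\sqrt R$ in $V$. For the $L_p$ profile, its marginals have $L_p$ norms at most an absolute multiple of $\sqrt p$.*

**Proof.** Put $q=1/(2x)$, so that $qR/m\le1/2$. Choose an orthonormal basis $(f_l)$ whose first $m$ vectors span $V$. With probability $q$, draw $X$ from the sphere in the statement. Otherwise let
$$X=\Big(\frac{1-qR/m}{1-q}\Big)^{1/2}\sum_{l\le m}\zeta_lf_l+\Big(\frac1{1-q}\Big)^{1/2}\sum_{l>m}\zeta_lf_l,$$
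where the $\zeta_l$ are independent symmetric signs. The mixture is symmetric and isotropic. In the second case, $\|X\|^2=(n-qR)/(1-q)\le n$.

By the standard bound for spherical caps and Hoeffding's inequality, for every unit vector $t$,
$$\mathbb P(\langle X,t\rangle^2>u)\le q\min\{1,2e^{-um/(2R)}\}+2e^{-u/4}.$$
Take $u=4\Phi(y)\log y$ with $y\ge e$. The second term is at most $2y^{-e}\le1/(2y)$. If $y\le x$, the first term is at most $q\le1/(2y)$. If $y>x$, then $\Phi(y)\ge R/m$, and the first term is at most $2qy^{-2}\le1/(2y)$. This proves the tail bound.

Integration gives $\mathbb E|\langle X,t\rangle|^p\le(C\sqrt p)^p\big(1+q(R/m)^{p/2}\big)$. For the $L_p$ profile, $q(R/m)^{p/2}\le e^{p/2}$. ∎

**Proof of Theorem 1.4.** A vector of independent signs, in any orthonormal basis, is isotropic and satisfies all the required bounds.

Put $\eta=\varepsilon c_0/24$, $w=(KR/n)^{1/\eta}$ and $z=n^{1/4}$, where $K=K(\Phi,\varepsilon)$ is large. If $w>z$, then $R\le(KR/n)^{1+4/\eta}$, so $d\le C$ by (2.9). In that case independent sign vectors suffice, because $M$ then has zero diagonal and $\lambda_{\max}(M)\ge0$.

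Assume that $w\le z$. Then $R\le n^2$, and (2.9) gives $\Phi^*(z)-\Phi^*(w)\ge d-C$. By the second part of Lemma 2.5, there are $w\le x_1<\dots<x_{L+1}=z$ with
$$\Phi(x_{j+1})=x_j^{1+3\eta},\qquad L\ge(1-\varepsilon/2)d-C.$$
Set
$$n_j=\lfloor nx_j^{-1-2\eta}\rfloor\quad(j\le L+1),\qquad T_j=\lfloor nx_{j+1}^{-\eta}\rfloor\quad(j\le L).$$
We have $x_j^\eta\ge KR/n$ and $x_j\le x_{j+1}^{\bar\gamma}$. In particular $x_j/x_{j+1}\le w^{-(1-\bar\gamma)}$, which is as small as we wish when $K$ is large. Consequently $L\le C\log\log n$, every $n_j$ is at least $\sqrt n$, and
$$\frac R{n_j}\le\Phi(x_{j+1}),\qquad\sum_{j=1}^LT_j\le n,\qquad\frac{T_j}{2x_{j+1}}\ge2n_{j+1},\qquad n_{j+1}\le c_1\varepsilon^2n_j.\tag{2.14}$$
Here $c_1$ is the absolute constant in the following standard fact [21, Theorem 5.58]. If $m'\le c_1\varepsilon^2m$, then the Gram matrix of $m'$ independent uniform unit vectors in $\mathbb R^m$ is at least $(1-\varepsilon/2)I$ with probability at least $1-2e^{-c_1\varepsilon^2m}$.

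The rows are generated in $L$ stages, starting from any subspace $V_1$ of dimension $n_1$. In stage $j$, given the past, draw $T_j$ independent rows from $\mu(V_j,x_{j+1})$. Call a row a *hit* if it comes from the spherical component, and include the hit indicators in the filtration. Let $V_{j+1}\subset V_j$ be the span of the first $n_{j+1}$ hits, which almost surely has dimension $n_{j+1}$. If there are too few hits, choose measurably any subspace of $V_j$ of that dimension.

By (2.14) and Chernoff's bound, stage $j$ has enough hits with probability at least $1-e^{-n_{j+1}/4}$. Given their times, the hits are independent and uniform on the sphere in $V_j$. The sum of their outer products has the same nonzero eigenvalues as their Gram matrix. Therefore, with probability at least $1-Ce^{-c\sqrt n}$, for all $j\le L$,
$$\sum_{i\text{ in stage }j}\langle X_i,t\rangle^2\ge(1-\varepsilon/2)R\qquad(t\in V_{j+1}\cap S^{n-1}).$$

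After the last stage, choose a unit vector $t\in V_{L+1}$. Let the remaining rows be vectors of independent signs in an orthonormal basis containing $t$, so that they satisfy $\langle X_i,t\rangle^2=1$. The subspaces are nested and the stages use at most $n$ rows. Hence, on the event above,
$$\langle Mt,t\rangle\ge(1-\varepsilon/2)RL-n\ge(1-\varepsilon)Rd-CR.\qquad∎$$

**Proof of Corollary 1.5.** Every iterate of an unbounded profile tends to infinity, so $\Phi^*(n)\to\infty$. For $R=Kn$ we have $d=\Phi^*(n)+O(1)$ and $\sigma/N\le C\sqrt{n/N}$. The latter tends to zero when $N\ge N_*$. Apply Theorems 1.3 and 1.4 with $\varepsilon/2$ in place of $\varepsilon$. ∎

### 2.1 Final Remarks

Several ingredients of the proof come from earlier work. Barrier functions for rank-one updates were introduced by Batson, Spielman and Srivastava [8] and applied to random vectors by Srivastava and Vershynin [18]. Higher powers of the resolvent appear in [5, 14]. Tikhomirov [19] partitions an independent sample by a greedy colouring based on pairwise inner products. Our partition is also greedy, but it uses a spectral test whose failure probability can be estimated from the past alone. The passage from one bin to the next is modelled on the layered induction of Azar, Broder, Karlin and Upfal [6], with $p/2$ in the role of the number of choices. The gaussian linearization in Lemma 2.4 is a standard device; see, for example, [13].

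The argument of [15] also passes through a sequence of shrinking scales. There the scales are sizes of supports in $\mathbb R^N$, and decoupling leads to a convergent sum over them. Here they are dimensions of subspaces of $\mathbb R^n$, and Theorem 1.4 shows that an adapted sequence can gain almost $R$ at each scale.

The regularity in Definition 1.2 is not needed for the failure of the linear sample size. Let $\Psi\ge e$ be any unbounded nondecreasing function, and reduce it so that $\Psi(x)\le\max\{e,\sqrt x\}$. Then
$$\log\Phi(x)=\inf_{y\ge e}\ \log\Psi(y)\max\Big\{1,\frac{\log x}{\log y}\Big\}$$
defines an unbounded profile $\Phi\le\Psi$, to which Theorem 1.4 applies.

If one assumes only that the conditional marginals are bounded in $L_{2+2\nu}$, with $0<\nu\le1$, then (2.10) still holds with $\nu'=\nu$. Lemmas 2.2 and 2.3 then give $\|M\|\le C(\sigma+R\log\log n)$ with probability at least $1-Cn^{-\beta}$, for $n\ge3$. This covers exactly four moments, with $\sigma=R+\sqrt{Nn}$. We have not determined the optimal form of $\sigma$ when there are fewer than four moments and $R/n$ is unbounded. Nor have we tried to match the probability estimate of [15] when $N$ is superpolynomial in $n$.
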